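# Local Discriminators on Graphical Models: Sharp Subadditivity of Neural Distances and $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional independence graph of the data is known, a Generative Adversarial Network (GAN) can be trained with one small discriminator per neighborhood. Ding, Daskalakis and Feizi justified this design by subadditivity inequalities, which bound a global divergence by $\alpha$ times a sum of local divergences plus an error $\epsilon$. We determine the best such inequalities up to constant factors. For ReLU discriminators on a Bayes-net with $n$ nodes and $D$-dimensional neighborhoods, we reduce their error from $O(n\alpha^{-2/(D+1)}\log\alpha)$ to $O(n\alpha^{-4/(D+1)})$ under the same hypotheses, and we prove a matching lower bound. On Markov Random Fields (MRFs) we also find the optimal error, which has two regimes. For an arbitrary pair of $f$-divergences, we give a necessary and sufficient condition for linear subadditivity on Bayes-nets and compute the best coefficient up to an absolute factor. The resulting inequalities hold on chordal MRFs and fail on every other graph.

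## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a distribution $Q$ to a target $P$ by minimizing a divergence estimated by a discriminator. If $P$ and $Q$ factorize over a known graph, one can instead compare their marginals on small neighborhoods $N$. This is sound when
$$
\delta'(P,Q)\le \epsilon+\alpha\sum_N \delta(P_N,Q_N), \tag{1}
$$
where $\delta$ is the divergence that the local discriminators estimate and $\delta'$ is the divergence of interest.

Building on Daskalakis and Pan (2017), Ding et al. (2021) proved (1) in several settings. Their main result for neural discriminators, Theorem 8, takes $\delta'$ to be the Symmetric KL divergence. It assumes that the local log-likelihood ratios are bounded and Lipschitz and that each discriminator class contains the single ReLU neurons. It gives
$$\epsilon=O\big(n\alpha^{-2/(D+1)}\log\alpha\big),$$
where $D$ is the largest dimension of a neighborhood. They also prove (1) for several particular $f$-divergences. For general $f$ they need $P$ and $Q$ to be pointwise close, and they note the difficulty of finding a general criterion.

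Two questions remain: how small can the error be, and which divergences satisfy (1)? On Bayes-nets, we prove that

- the optimal error for ReLU discriminators is $\Theta(n\alpha^{-4/(D+1)})$, with an analogous rate for every Hölder smoothness $s<(D+3)/2$ (Theorem 3);
- for any two $f$-divergences, the optimal $\alpha$ is given, up to absolute constants, by an explicit comparison of their generators, with no closeness or smoothness assumption (Theorem 1).

On MRFs, we prove that

- the optimal error for ReLU discriminators on $m$ cliques is $\Theta(\min\{m\alpha^{-2/(D+1)},\,m^2\alpha^{-4/(D+1)}\})$ (Theorem 4);
- nontrivial subadditivity of $f$-divergences over cliques is possible if and only if the graph is chordal (Theorem 5).

## 2 Related Works

**Neural distances.** Zhang et al. (2018) bounded the Symmetric KL divergence by a neural distance plus the error of approximating the log-likelihood ratio. Ding et al. (2021) combined this with an approximation theorem of Bach (2017). Yang and Zhou (2025) removed the logarithm from Bach's theorem and extended it to Hölder classes; see also Park et al. (2025), who compare ReLU and Hölder distances. Substituting the Yang–Zhou theorem gives $\epsilon=O(n\alpha^{-2/(D+1)})$, the best bound that we can extract directly from the literature. We use the same theorem, but show that the approximation error enters quadratically, as it does in exponential-family density estimation (Barron and Sheu, 1991).

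Our lower bounds use perturbations that are nearly invisible in every one-dimensional projection. Niles-Weed and Shkrob (2026) construct perturbations with this property for max-sliced Wasserstein distances; see also Zighem (2026). Here the log-likelihood ratio must also be smooth, and we use stationary phase estimates (Stein, 1993).

**$f$-Divergences.** Daskalakis and Pan (2017) proved that squared Hellinger distance is subadditive on Bayes-nets. Approximate chain rules for it appear in Jayram (2009) and Foster et al. (2024). For product measures, Abin et al. (2026) show that concavity of $t^2f''(t)$ is sufficient for subadditivity with $\alpha=1$. Cruz et al. (2026) characterize exact tensorization, and Kontorovich (2026) characterizes a homogenization inequality for products. Both are different properties from (1). Birmpa and Hall (2026) prove a weaker, infimal form of (1) for interpolative divergences. We know of no earlier characterization of (1) for $f$-divergences, even on product measures.

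## 3 Notation

The distributions $P,Q$ of $(X_1,\dots,X_n)$ have densities $p,q$ with respect to a product measure. Their marginals on a set $S$ of nodes are $P_S,Q_S$. Nodes of a Directed Acyclic Graph (DAG) are topologically ordered, $\Pi_i$ is the parent set of $i$, and $N_i=\{i\}\cup\Pi_i$. A Bayes-net has density $\prod_i p(x_i\mid x_{\Pi_i})$. An MRF has density $\prod_{C\in\mathcal C}\psi_C(x_C)$, where $\mathcal C$ is the set of maximal cliques of an undirected graph.

A *generator* is a convex, non-affine $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Adding a multiple of $t-1$ does not change the $f$-divergence $D_f$. We therefore normalize $f'_+(1)=-f'_-(1)$, so that $f\ge0$. The *profile* of $f$ is
$$
\varphi_f(x)=\frac{2f(e^x)}{1+e^x},
$$
extended to $x=\pm\infty$ by limits. With $M=(P+Q)/2$ and $L=\log(p/q)\in[-\infty,\infty]$,
$$
D_f(P,Q)=\mathbb E_M\,\varphi_f(L).
$$
We have $\varphi_f(x)=F(\tanh\frac x2)$, where $F(u)=(1-u)f(\frac{1+u}{1-u})$ is convex and nonnegative with $F(0)=0$. Hence $\varphi_f$ is nondecreasing in $|x|$ on each half-line. We write $\mathrm{TV}$ for Total Variation distance and $\mathrm{SKL}(P,Q)=\mathrm{KL}(P,Q)+\mathrm{KL}(Q,P)$.

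The neural distance of a class $\mathcal F$ is $d_{\mathcal F}(P,Q)=\sup_{\phi\in\mathcal F}|\mathbb E_P\phi-\mathbb E_Q\phi|$. The absolute value is implicit in the proofs of Ding et al. (2021). In each dimension,
$$\mathcal R=\{x\mapsto(w^Tx+b)_+ : \|(w,b)\|_2=1\}$$
is the class of single ReLU neurons.

For $s=r+\beta$, with $r\ge0$ an integer and $\beta\in(0,1]$, $\|h\|_s$ denotes the Hölder norm $C^{r,\beta}$. For a function on a cube we take the infimum over extensions to the whole space. The case $s=1$ is that of bounded Lipschitz functions.

## 4 Sharp Subadditivity on Bayes-nets

We use the notion of generalized subadditivity of Ding et al. (2021).

**Definition 1.** Let $\alpha>0$ and $\epsilon\ge0$. A divergence $\delta$ is *$(\alpha,\epsilon)$-subadditive with respect to $\delta'$* on a class of pairs $(P,Q)$ with a common graph if (1) holds for every pair in the class. The sum runs over $N_1,\dots,N_n$ for Bayes-nets and over $\mathcal C$ for MRFs. If this holds with $\delta'=\delta$, $\epsilon=0$ and some $\alpha$, then $\delta$ is *linearly subadditive*.

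### 4.1 Subadditivity of $f$-Divergences

Let $\alpha_\epsilon(f,g)\in[0,\infty]$ be the infimum of those $\alpha$ for which $D_f$ is $(\alpha,\epsilon)$-subadditive with respect to $D_g$ on all Bayes-nets, over all DAGs and sample spaces.

Put $\omega(x)=\min\{x^2,|x|\}$. Let $K_\epsilon(f,g)$ be the least $K\geq0$ such that
$$
\frac{(\varphi_g(y)-\epsilon)_+}{\omega(y)}\le K\,\frac{\varphi_f(x)}{\omega(x)}
\qquad\text{whenever } 0<|x|\le|y| \text{ and } \big(xy>0\text{ or }|x|\le1\big). \tag{2}
$$
Set $K_\epsilon(f,g)=\infty$ if there is no such $K$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all generators $f,g$ and all $\epsilon\ge0$,*
$$
c\,K_{20\epsilon}(f,g)\;\le\;\alpha_\epsilon(f,g)\;\le\;208\,K_\epsilon(f,g).
$$
*The lower bound holds even if (1) is required only for i.i.d. Bernoulli variables.*

For $\epsilon=0$, subadditivity on i.i.d. bits therefore implies subadditivity on every Bayes-net, at the cost of an absolute factor. The lower bound comes from a Poisson limit. For the upper bound, we control the region $|L|\le1$ by a martingale inequality and the two tails by mixtures of power divergences; see Appendix A.1.

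**Corollary 2.** *$D_f$ is linearly subadditive on Bayes-nets if and only if there is a constant $C$ such that*

1. *$\varphi_f(y)/y^2\le C\varphi_f(x)/x^2$ for $0<|x|\le|y|\le1$; and*
2. *$\varphi_f(y)/|y|\le C\varphi_f(x)/|x|$ for $1\le|x|\le|y|$ with $xy>0$.*

Indeed, both conditions are instances of (2) with $g=f$ and $\epsilon=0$. They give the remaining case $|x|\le1<|y|$ by passing through the point $\operatorname{sign}(y)$. Here are three examples.

- If $f''(1)$ exists and is positive, then $\varphi_f(x)\asymp x^2$ on $[-1,1]$, and only condition 2 matters. In particular, every bounded $f$-divergence with $f''(1)>0$ is linearly subadditive, however far apart $P$ and $Q$ are.
- For $f(t)=|t-1|^r/(1+t)^{r-1}$ with $r\ge1$, the profile is $2|\tanh\frac x2|^r$. Linear subadditivity holds exactly when $r\le2$. The case $r=2$ is triangular discrimination, which the criterion of Abin et al. (2026) does not cover.
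- Taking $x=1$ in (2) forces $\varphi_g(y)=O(|y|)$ as $|y|\to\infty$. So no local $f$-divergence controls $\chi^2$, or any power divergence of order outside $[0,1]$, for any $\alpha$ and $\epsilon$.

### 4.2 Subadditivity of Neural Distances

**Theorem 3.** *Fix $k\ge0$, $d\ge1$, $D=(k+1)d$, $0<s<(D+3)/2$ and $\eta>0$. For $\alpha\ge1$ put*
$$
\rho=\alpha^{-2s/(D+3-2s)}. \tag{3}
$$
*Call $(P,Q)$ admissible if they are Bayes-nets on $([0,1]^d)^n$ with a common DAG of in-degree at most $k$, and $p_{N_i}=e^{h_i}q_{N_i}$ with $\|h_i\|_s\le\eta$ for all $i$. There are $c,C>0$, depending only on $k,d,s,\eta$, such that the following hold.*

1. *For every admissible pair and all classes $\mathcal F_i\supseteq\mathcal R$,*
$$
\mathrm{SKL}(P,Q)\le Cn\rho^2+\alpha\sum_{i=1}^n d_{\mathcal F_i}(P_{N_i},Q_{N_i}).
$$
2. *For every $n\ge k+1$ and $\alpha\ge1$, some admissible pair satisfies*
$$
\mathrm{SKL}(P,Q)\ge cn\rho^2+\alpha\sum_{i=1}^n d_{\mathcal R}(P_{N_i},Q_{N_i}).
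$$

For $s=1$, these are the hypotheses of Theorem 8 of Ding et al. (2021), after rescaling the bounded sample space and extending the Lipschitz functions to the cube. Their implied constant also depends on $\eta$. Their error $n\rho\log\alpha$ becomes $n\rho^2=n\alpha^{-4/(D+1)}$, and part 2 shows that these hypotheses allow nothing better. The proof is in Appendix A.3.

## 5 Sharp Subadditivity on MRFs

On MRFs, Ding et al. (2021, Corollary 10) place the smoothness assumption on the ratios of potentials. For $m$ cliques and $s=1$, they obtain the error $O(m\rho\log\alpha)$. The optimal error has two regimes.

**Theorem 4.** *Let $k\ge1$, and let $d,D,s,\eta,\rho$ be as in Theorem 3. Call $(P,Q)$ admissible if the variables lie in $[0,1]^d$, the graph has $m$ maximal cliques, each of size at most $k+1$, and*
$$
q=\prod_{C\in\mathcal C}\psi_C,\qquad p=\prod_{C\in\mathcal C}\psi_Ce^{h_C},\qquad \|h_C\|_s\le\eta .
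$$
*There are $c_1,c_2>0$, depending only on $k,d,s,\eta$, such that the following hold.*

1. *For every admissible pair and all classes $\mathcal F_C\supseteq\mathcal R$,*
$$
\mathrm{SKL}(P,Q)\le c_2\min\{m\rho,m^2\rho^2\}+\alpha\sum_{C\in\mathcal C}d_{\mathcal F_C}(P_C,Q_C).
$$
2. *For every $m\ge1$ and $\alpha\ge1$, some admissible pair satisfies the reverse inequality with $\mathcal F_C=\mathcal R$ and $c_1$ in place of $c_2$.*

The error is larger than on Bayes-nets because $m$ small changes of the potentials can all favor the same global phase; see Appendix A.4.

For $f$-divergences, with no assumption on the potentials, the answer depends on the graph. Recall that a graph is *chordal* if it has no induced cycle of length at least four.

**Theorem 5.** *Let $G$ be a finite undirected graph.*

1. *If $G$ is chordal and $\alpha\ge208K_\epsilon(f,g)$, then $D_f$ is $(\alpha,\epsilon)$-subadditive with respect to $D_g$ on the MRFs of $G$.*
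2. *If $G$ is not chordal, then for every $\delta\in(0,1)$ there are MRFs $P,Q$ on $G$, with positive densities on $\mathbb R^n$, such that*
$$
\mathrm{TV}(P,Q)\ge1-\delta\qquad\text{and}\qquad e^{-\delta}\le p_C/q_C\le e^{\delta}\quad\text{for all }C\in\mathcal C .
$$
*Consequently, (1) holds for $D_f$ and $D_g$ on the MRFs of $G$ only in the trivial case $\epsilon\ge\sup D_g$.*

The proof is in Appendix A.5.

## 6 Consequences for GANs with Bayes-Nets/MRFs

Suppose that, in the Lipschitz setting of Theorem 3, training brings the average local neural distance below $\tau\le1$. Choosing $\alpha=\tau^{-(D+1)/(D+5)}$ gives
$$
\mathrm{SKL}(P,Q)=O\big(n\,\tau^{4/(D+5)}\big),
$$
whereas the earlier bound gives the exponent $2/(D+3)$. For $f$-GANs, condition (2) decides which local objectives control a given global one. On a non-chordal MRF, one can restore the guarantee by placing the discriminators on the cliques of a chordal supergraph.

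As in Ding et al. (2021), all these guarantees require $Q$ to respect the graph. The lower bounds in Theorems 3 and 4 are worst-case over graphs and concern $\mathcal R$, the smallest class that the hypotheses allow. Richer discriminators may do better. Theorem 1 does not decide when $\alpha$ can be exactly one.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Exchanging $P$ and $Q$ amounts to replacing each profile $\varphi(x)$ by $\varphi(-x)$. This preserves (2), and we use the symmetry in both halves of the proof.

#### The lower bound

Assume (1) for $\mathrm{Ber}(a/n)^{\otimes n}$ and $\mathrm{Ber}(b/n)^{\otimes n}$ on the empty DAG, for all $a,b>0$ and large $n$. Let $x=\log(a/b)$ and $\kappa=f'_+(1)$. Our normalization gives $f(t)\ge\kappa|t-1|$, so
$$
nD_f\big(\mathrm{Ber}(\tfrac an),\mathrm{Ber}(\tfrac bn)\big)\;\longrightarrow\; bf(\tfrac ab)+\kappa|a-b|\;\le\;2bf(\tfrac ab)=(a+b)\varphi_f(x).
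$$
The number of ones is a sufficient statistic, and its laws converge pointwise to Poisson laws. Since $g\ge0$, Fatou's lemma gives
$$
D_g(\mathrm{Poi}(a),\mathrm{Poi}(b))\le\epsilon+\alpha(a+b)\varphi_f(x). \tag{4}
$$

By the central limit theorem, there is an absolute $a_0\ge3$ with the following property. If $Z\sim\mathrm{Poi}(a)$ and $a\ge a_0$, then each of the events $Z-a\ge\sqrt a$ and $Z-a\le-\sqrt a$ has probability at least $1/10$.

Take $x,y$ as in (2). By symmetry assume $y>0$, so that $x\ge-1$. Choose
$$
a=a_0\,\omega(y)/\omega(x)\ge a_0,\qquad b=ae^{-x}\le ea .
$$
The log-likelihood ratio of the two Poisson laws is
$$
L=x(Z-a)+a(x-1+e^{-x}).
$$
For $x\ge-1$ we have $x-1+e^{-x}\ge\omega(x)/3$. On $[-1,1]$ this follows from Taylor's formula. For $x\ge1$, the ratio $(x-1+e^{-x})/x$ increases from $1/e$.

Hence, with $\mathrm{Poi}(a)$-probability at least $1/10$,
$$
L\ge|x|\sqrt a+a_0\omega(y)/3\ge y .
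$$
For the last inequality, the first term equals $\sqrt{a_0}\,y$ when $y\le1$, and the second is at least $y$ when $y\ge1$. Thus $M(L\ge y)\ge1/20$, and the left side of (4) is at least $\varphi_g(y)/20$. We obtain
$$
\varphi_g(y)-20\epsilon\le20(1+e)a_0\,\alpha\,\varphi_f(x)\,\omega(y)/\omega(x).
$$
So $K_{20\epsilon}(f,g)\le20(1+e)a_0\,\alpha$.

#### The upper bound

For later use we allow several nodes to be added at once. Suppose that
$$\varnothing=V_0\subset V_1\subset\dots\subset V_r,$$
where $V_r$ is the set of all nodes, that $\Pi_i\subseteq V_{i-1}$, and that $N_i=\Pi_i\cup(V_i\setminus V_{i-1})$. Suppose also that, under both $P$ and $Q$,
$$
X_{V_i\setminus V_{i-1}}\text{ is conditionally independent of }X_{V_{i-1}}\text{ given }X_{\Pi_i}. \tag{5}
$$
Bayes-nets are the case $V_i=\{1,\dots,i\}$.

Let $K>0$ satisfy (2), and put
$$\gamma=(\varphi_g-\epsilon)_+,\qquad \Sigma=\sum_iD_f(P_{N_i},Q_{N_i}).$$
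Since $D_g(P,Q)\le\epsilon+\mathbb E_M\gamma(L)$, it suffices to prove $\mathbb E_M\gamma(L)\le208K\Sigma$.

**Step 1: the region $|L|\le1$.** For $t>0$ and $u\in\mathbb R$, define
$$
J(t)=\inf\Big\{\frac{F(v)}{v^2}:0<|v|\le t,\ |v|<1\Big\},\qquad \Psi(u)=\int_0^{|u|}tJ(t)\,dt .
$$
Clearly $J$ is nonincreasing. Also $tJ(t)$ is nondecreasing: if $t<t'$ and $v$ is allowed in $J(t')$, then $vt/t'$ is allowed in $J(t)$, and $F(vt/t')\le(t/t')F(v)$ by convexity. Therefore $\Psi$ is even and convex, and
$$
\tfrac12u^2J(|u|)\le\Psi(u)\le F(u)\quad(0<|u|\le1),\qquad \Psi(4u)\le16\Psi(u). \tag{6}
$$

Put $\Psi'(u)=uJ(|u|)$, with $\Psi'(0)=0$. This function is odd and nondecreasing, and it is subadditive on $[0,\infty)$ because $J$ is nonincreasing. Any function $H$ with these three properties satisfies
$$
|H(a+z)-H(a)|\le2H(|z|). \tag{7}
$$
If $a$ and $a+z$ have the same sign, (7) follows from subadditivity. Otherwise both have absolute value at most $|z|$. Integrating (7) for $H=\Psi'$ gives
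$$
\Psi(a+z)\le\Psi(a)+\Psi'(a)z+2\Psi(z). \tag{8}
$$

Let $L_S=\log(p_S/q_S)$, and let
$$U_S=\tanh(L_S/2)=\frac{p_S-q_S}{p_S+q_S},\qquad U=U_{V_r}.$$
Then $U_S=\mathbb E_M[U\mid X_S]$, so $(U_{V_i})_i$ is a bounded martingale under $M$ that starts at $0$. Summing (8) gives an inequality of von Bahr–Esseen type (von Bahr and Esseen, 1965; Pinelis, 2015):
$$
\mathbb E_M\Psi(U)\le2\sum_i\mathbb E_M\Psi(U_{V_i}-U_{V_{i-1}}). \tag{9}
$$

The increments are controlled by local quantities: $M$-almost surely,
$$
|U_{V_i}-U_{V_{i-1}}|\le2\big(|U_{N_i}|+|U_{\Pi_i}|\big). \tag{10}
$$
This is trivial if $L_{N_i}$ or $L_{\Pi_i}$ is infinite. Otherwise (5) gives $L_{V_i}=L_{V_{i-1}}+L_{N_i}-L_{\Pi_i}$ in the extended reals. Then (10) follows from (7) for $H=\tanh$ and the subadditivity of $\tanh$ on $[0,\infty)$.

By (10), convexity and (6),
$$\Psi(U_{V_i}-U_{V_{i-1}})\le8\Psi(U_{N_i})+8\Psi(U_{\Pi_i}).$$
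Jensen's inequality and $\Psi\le F$ give
$$\mathbb E_M\Psi(U_{\Pi_i})\le\mathbb E_M\Psi(U_{N_i})\le D_f(P_{N_i},Q_{N_i}).$$
So (9) yields $\mathbb E_M\Psi(U)\le32\Sigma$.

Now let $0<|y|\le1$ and $u=\tanh(y/2)$. Every $v$ allowed in $J(|u|)$ has the form $\tanh(x/2)$ with $0<|x|\le|y|$. By (2),
$$
\frac{F(v)}{v^2}\ge\frac{4\varphi_f(x)}{x^2}\ge\frac{4\gamma(y)}{Ky^2}.
$$
Since $u^2\ge y^2\tanh^2(1/2)\ge y^2/6$, (6) gives $\gamma(y)\le3K\Psi(u)$. Therefore
$$
\mathbb E_M[\gamma(L);\,|L|\le1]\le96K\Sigma. \tag{11}
$$

**Step 2: power divergences.** For $T\in[1,\infty]$ let $\lambda=1/(2T)$, and let $f_T$ be the normalized generator with $f_T''(t)=t^{-1-\lambda}$. We claim that
$$
D_{f_T}(P,Q)\le\sum_iD_{f_T}(P_{N_i},Q_{N_i}). \tag{12}
$$
For $T=\infty$ the divergence is KL, and (12) follows from the chain rule. The case $T=1$ is the theorem of Daskalakis and Pan (2017), and Hölder's inequality extends it to all finite $T$, as follows.

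We have
$$D_{f_T}(P_S,Q_S)=\frac{1-B_S}{\lambda(1-\lambda)},\qquad B_S=\int p_S^{1-\lambda}q_S^\lambda.$$
Let $b_i(x_{\Pi_i})\le1$ be the analogous integral for the two conditional laws of $X_{V_i\setminus V_{i-1}}$ given $x_{\Pi_i}$. Using (5), and then Hölder's inequality in the variables $V_{i-1}\setminus\Pi_i$,
$$
B_{V_{i-1}}-B_{V_i}=\int p_{V_{i-1}}^{1-\lambda}q_{V_{i-1}}^{\lambda}(1-b_i)\le\int p_{\Pi_i}^{1-\lambda}q_{\Pi_i}^{\lambda}(1-b_i)=B_{\Pi_i}-B_{N_i}\le1-B_{N_i}.
$$
Summing over $i$ proves (12).

The profile of $f_T$ is
$$A_T(x)=\frac2{1+e^x}\int_0^x(e^x-e^z)e^{-\lambda z}\,dz.$$
It satisfies
$$
\tfrac17\min\{x,T\}\le A_T(x)\le4\min\{x,T\}\quad(x\ge1),\qquad A_T(x)\le4\min\{x^2,1\}\quad(x\le1). \tag{13}
$$
To check this for $x\ge0$, note that $I\le A_T(x)\le2I$, where
$$I=\int_0^x(1-e^{z-x})e^{-\lambda z}dz\le\min\{x^2/2,\,x,\,2T\}.$$
For $x\ge1$, the integrand is at least $(1-e^{-1/2})e^{-1/4}>2/7$ on $[0,\min\{x,T\}/2]$. For $x<0$,
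$$A_T(x)\le2\int_x^0(1-e^{x-z})e^{z/2}dz\le\min\{x^2,4\}.$$

**Step 3: the tails.** For $y\ge0$, put
$$
\theta(y)=\sup_{z\ge1}\gamma(z)\min\{1,y/z\}.
$$
Then $\theta\ge\gamma$ on $[1,\infty)$. Moreover,
$$
\theta(1)\min\{x^2,1\}\le K\varphi_f(x)\quad(x\in\mathbb R),\qquad \theta(x)\le K\varphi_f(x)\quad(x\ge1). \tag{14}
$$
The first inequality is (2) when $|x|\le1$, and it extends to $|x|>1$ by monotonicity of $\varphi_f$. For the second, apply (2) to the terms with $z\ge x$, and use $\gamma(z)\le\gamma(x)\le K\varphi_f(x)$ for the others.

Let $\tilde\theta$ be the least concave majorant of $\theta$ on $[0,\infty)$. Since $\theta(z)\le\theta(y)(1+z/y)$ for all $z\ge0$ and $y>0$, we have $\tilde\theta\le2\theta$. Since $\theta(y)\le\theta(1)y$ with equality on $[0,1]$, the same holds for $\tilde\theta$. The right derivative of $\tilde\theta$ is therefore nonnegative, nonincreasing, and equal to $\theta(1)$ on $[0,1)$. Write it as $\nu((y,\infty])$, where $\nu$ is a measure on $[1,\infty]$ of mass $\theta(1)$. Then
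$$
\tilde\theta(y)=\int\min\{y,T\}\,\nu(dT).
$$

Set $A(x)=\int A_T(x)\,\nu(dT)$. By (13) and (14),
$$
\gamma(x)\mathbf 1_{\{x>1\}}\le7A(x),\qquad A(x)\le8K\varphi_f(x).
$$
Both inequalities extend to $x=\pm\infty$ by monotone convergence. Integrating (12) against $\nu$ gives
$$
\mathbb E_M[\gamma(L);\,L>1]\le7\,\mathbb E_MA(L)\le7\sum_i\mathbb E_MA(L_{N_i})\le56K\Sigma .
$$
By symmetry, the same bound holds on $\{L<-1\}$. Together with (11), this gives $\mathbb E_M\gamma(L)\le208K\Sigma$. ∎

### A.2 Two Lemmas on ReLU Neurons

In Appendices A.2–A.4, constants never depend on $n,m,\alpha$ or $\lambda$.

We use Theorem 2.1 of Yang and Zhou (2025) in the following form. Let $0<s<(D+3)/2$, and let $\|h\|_s\le1$ on the unit ball of $\mathbb R^D$. For every $B>0$, there is a signed measure $\mu$ on the unit sphere of $\mathbb R^{D+1}$, of total variation at most $B$, such that
$$
\sup_{\|x\|_2\le1}\Big|h(x)-\int(w^Tx+b)_+\,d\mu(w,b)\Big|\le C_{D,s}\,B^{-2s/(D+3-2s)} .
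$$

**Lemma 6.** *Let $D'\le D$, $\alpha\ge1$, and $\|h\|_s\le\eta$ on $[0,1]^{D'}$. For all distributions $P,Q$ on this cube,*
$$
\Big|\int h\,d(P-Q)\Big|\le\frac\alpha2\,d_{\mathcal R}(P,Q)+2C_0\rho\,\mathrm{TV}(P,Q),
$$
*where $C_0$ depends only on $D,s,\eta$.*

*Proof.* Extend $h$, and regard it as a function of $D$ variables. Apply the theorem above to a constant multiple of $h(\sqrt D\,\cdot)$. Then undo the scaling and set the extra variables to zero. Each neuron becomes a member of $\mathcal R$ times a factor in $[0,1]$. With $B$ a suitable constant multiple of $\alpha$, we obtain a signed mixture $\tilde h$ of neurons, of total weight at most $\alpha/2$, with $\|h-\tilde h\|_\infty\le C_0\rho$. Integrate $\tilde h$ and $h-\tilde h$ separately. ∎

**Lemma 7.** *Let $\chi$ be smooth and compactly supported in $\mathbb R^D\setminus\{0\}$. For $|\lambda|\ge1$,*
$$
\sup_{\phi\in\mathcal R}\Big|\int\phi(x)\,e^{i\lambda\|x\|_2^2}\chi(x)\,dx\Big|\le C_\chi|\lambda|^{-(D+3)/2}.
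$$

*Proof.* Choose $r>0$ such that $\chi=0$ on $\{\|x\|_2\le2r\}$. Rotate coordinates so that $x=(t,y)\in\mathbb R\times\mathbb R^{D-1}$ and $\phi=(at+b)_+$ with $|a|,|b|\le1$. The bounds below use only $r$, the radius of the support and bounds on derivatives of $\chi$. They are therefore uniform over rotations.

The integral equals $\int(at+b)_+E(t)e^{i\lambda t^2}dt$, where
$$E(t)=\int\chi(t,y)e^{i\lambda\|y\|_2^2}dy.$$
The Fourier transform of $e^{i\lambda\|y\|_2^2}$ has constant modulus $C|\lambda|^{-(D-1)/2}$. Hence
$$\Big|\int u(y)e^{i\lambda\|y\|_2^2}dy\Big|\le C|\lambda|^{-(D-1)/2}\|\hat u\|_1$$
for smooth compactly supported $u$. Taking $u=\partial_t^j\chi(t,\cdot)$ gives
$$
|E^{(j)}(t)|\le C|\lambda|^{-(D-1)/2},\qquad j=0,1,2. \tag{15}
$$
For $|t|\le r$, the function $\chi(t,\cdot)$ vanishes on $\{\|y\|_2\le r\}$. The gradient of $\|y\|_2^2$ is then bounded away from zero on its support, and repeated integration by parts gives $|E(t)|\le C|\lambda|^{-(D+3)/2}$. When $D=1$, both estimates are immediate because $E=\chi$.

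Let $\zeta$ be a smooth cutoff that equals $1$ on $[-r/2,r/2]$ and is supported in $[-r,r]$. The part of the integral weighted by $\zeta$ has the required size.

For the rest, put $H(t)=(1-\zeta(t))(at+b)_+E(t)$ and substitute $v=t^2$ on each half-line. We obtain the two integrals
$$\int_0^\infty \frac{H(\pm\sqrt v)}{2\sqrt v}\,e^{i\lambda v}\,dv.$$
Each amplitude is supported in a fixed compact subset of $(0,\infty)$. The distributional second derivative of $(at+b)_+$ is a measure of mass at most $1$. By (15), the second derivative of each amplitude is therefore a measure of total variation at most $C|\lambda|^{-(D-1)/2}$. Two integrations by parts give the remaining factor $|\lambda|^{-2}$. ∎

**Common setup for the lower bounds.** Fix a smooth probability density $\chi_0$ supported in $[1/4,3/4]$, and let $\chi=\chi_0^{\otimes D}$. Set
$$
\lambda=\Lambda\,\alpha^{2/(D+3-2s)},\qquad t=c_0\lambda^{-s}=c_0\Lambda^{-s}\rho .
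$$
We first choose $c_0\le1/4$ small, and then $\Lambda\ge1$ large.

Suppose a function on $[-1,2]^{D'}$ has derivatives of each order $0\le j\le\lceil s\rceil$ bounded by $Ct\lambda^j$. Multiplying by a cutoff and interpolating between consecutive orders shows that its norm $\|\cdot\|_s$ on $[0,1]^{D'}$ is at most
$$
C't\lambda^s=C'c_0\le\eta, \tag{16}
$$
provided that $c_0$ is small. Also,
$$
\alpha\lambda^{-(D+3)/2}=c_0^{-1}\Lambda^{s-(D+3)/2}\;t, \tag{17}
$$
which is an arbitrarily small multiple of $t$ when $\Lambda$ is large.

### A.3 Proof of Theorem 3

**Part 1.** Let
$$S_i=\mathrm{SKL}(P_{N_i},Q_{N_i})=\int h_i\,d(P_{N_i}-Q_{N_i})<\infty,\qquad d_i=d_{\mathcal R}(P_{N_i},Q_{N_i}).$$
Pinsker's inequality in both directions gives $2\,\mathrm{TV}(P_{N_i},Q_{N_i})\le\sqrt{S_i}$. By Lemma 6,
$$
S_i\le\frac\alpha2d_i+C_0\rho\sqrt{S_i}\le\frac\alpha2d_i+\frac{C_0^2\rho^2}2+\frac{S_i}2 .
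$$
Hence $S_i\le\alpha d_i+C_0^2\rho^2$. The chain rule for KL gives $\mathrm{SKL}(P,Q)\le\sum_iS_i$. Since $d_{\mathcal R}\le d_{\mathcal F_i}$, part 1 follows.

**Part 2.** First take the complete DAG on $k+1$ nodes, for which every distribution is a Bayes-net. Put
$$
W(x)=\cos(\lambda\|x\|_2^2),\qquad \bar W=\int W\chi,\qquad q=\chi,\qquad p=\chi\,\big(1+t(W-\bar W)\big).
$$
Because $\chi$ is a product density, $p_S=q_S(1+t(W_S-\bar W))$ for every set $S$ of nodes, where $W_S$ is the average of $W$ over the other coordinates under $\chi$. The factor multiplying $q_S$ lies in $[1/2,3/2]$. Its logarithm has derivatives of order $j$ bounded by $C_jt\lambda^j$ on $[-1,2]^{|S|d}$. By (16), the pair is admissible.

The constant function $1$ belongs to $\mathcal R$. Lemma 7, at frequencies $\lambda$ and $2\lambda$, therefore gives
$$
|\bar W|\le C\lambda^{-(D+3)/2},\qquad \mathrm{Var}_\chi(W)=\tfrac12+O(\lambda^{-(D+3)/2}),\qquad d_{\mathcal R}(P,Q)\le Ct\lambda^{-(D+3)/2}.
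$$
A neuron in some of the variables is also a neuron in all of them. So the last bound holds for every pair of marginals.

Since $z\log(1+z)\ge\frac23z^2$ for $|z|\le\frac12$, for large $\Lambda$ we have
$$\mathrm{SKL}(P,Q)\ge\tfrac23t^2\,\mathrm{Var}_\chi(W)\ge t^2/4.$$
By (17), after enlarging $\Lambda$,
$$
\mathrm{SKL}(P,Q)-\alpha\sum_{i=1}^{k+1}d_{\mathcal R}(P_{N_i},Q_{N_i})\ge t^2/8 .
$$

For general $n$, take $\lfloor n/(k+1)\rfloor$ independent copies of this block. Make the remaining nodes isolated, with the same law under $P$ and $Q$. Both terms on the left add over blocks, and $t$ is a constant multiple of $\rho$. ∎

### A.4 Proof of Theorem 4

**Part 1.** Following Ding et al. (2021), write
$$S=\mathrm{SKL}(P,Q)=\sum_{C\in\mathcal C}\int h_C\,d(P_C-Q_C)<\infty.$$
Lemma 6 and $\mathrm{TV}(P_C,Q_C)\le\mathrm{TV}(P,Q)$ give
$$
S\le\frac\alpha2\sum_{C\in\mathcal C}d_{\mathcal R}(P_C,Q_C)+2C_0m\rho\,\mathrm{TV}(P,Q).
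$$
Using $\mathrm{TV}\le1$ gives the error $2C_0m\rho$. Using $2\,\mathrm{TV}\le\sqrt S$, and absorbing $S/2$ as in Appendix A.3, gives the error $C_0^2m^2\rho^2$.

**Part 2.** Take $m$ cliques of size $k+1$ that share one hub node and are otherwise disjoint. Write a point of a clique as $x=(x_0,y)\in[0,1]^D$, where $x_0$ is the hub variable. Let $x_{0,1}$ be the first coordinate of $x_0$.

*Two nearly indistinguishable clique laws.* The $2\pi$-periodic functions $a_\pm(u)=3\cdot\mathbf 1\{\pm\cos u\ge1/2\}$ have mean one, and their Fourier coefficients have modulus at most one. Apply Lemma 7 to each term of their Fejér means and use dominated convergence. This gives
$$
\sup_{\phi\in\mathcal R}\Big|\int\phi\,\chi\,\big(a_\pm(\lambda\|x\|_2^2)-1\big)dx\Big|\le C\sum_{j\ne0}|j\lambda|^{-(D+3)/2}\le C'\lambda^{-(D+3)/2}. \tag{18}
$$

Define probability densities
$$
\mu_\pm(x)\;\propto\;\chi(x)\,a_\pm(\lambda\|x\|_2^2)\cdot2\,\mathbf 1\{\pm\sin(\xi x_{0,1})>0\}.
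$$
As $\xi\to\infty$, the last factor tends to $1$ in the weak-* topology of $L^\infty$. The class $\mathcal R$ is compact in the uniform norm on the cube, so the integrals against neurons converge uniformly. By (18) with $\phi=1$, the limiting normalizing constants are $1+O(\lambda^{-(D+3)/2})$. Thus, for large $\Lambda$ and for $\xi$ large in terms of $\lambda$,
$$
d_{\mathcal R}(\mu_+,\mu_-)\le C''\lambda^{-(D+3)/2}. \tag{19}
$$

*Two phases.* Let $\nu_\pm$ be the following law. Draw the hub from its marginal under $\mu_\pm$. Then draw the rest of each clique independently from $\mu_\pm(y\mid x_0)$. Every clique marginal of $\nu_\pm$ is $\mu_\pm$.

The hub determines the phase through $b(x_0)=\operatorname{sign}\sin(\xi x_{0,1})$. Any mixture of $\nu_+$ and $\nu_-$ therefore has a density of the form $r(x_0)\prod_{j=1}^m\mu_{b(x_0)}(y_j\mid x_0)$, and is an MRF on our graph. With $\beta=e^{mt}/(1+e^{mt})$, put
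$$
P=\beta\nu_++(1-\beta)\nu_-,\qquad Q=(1-\beta)\nu_++\beta\nu_- .
$$

Fix a smooth $2\pi$-periodic function $\Gamma$ that equals $\pm1$ where $\pm\cos u\ge1/2$, and let $h(x)=t\,\Gamma(\lambda\|x\|_2^2)$. By (16), $\|h\|_s\le\eta$. Since $h=\pm t$ almost surely under $\mu_\pm$, we have $p=q\prod_{C\in\mathcal C}e^{h(x_C)}$. So the pair is admissible.

Finally, $2\beta-1=\tanh(mt/2)$, and hence
$$
\mathrm{SKL}(P,Q)=2mt\tanh(mt/2),\qquad P_C-Q_C=\tanh(mt/2)\,(\mu_+-\mu_-).
$$
By (17) and (19), $\alpha\,d_{\mathcal R}(\mu_+,\mu_-)\le t$ for large $\Lambda$. Therefore
$$
\mathrm{SKL}(P,Q)-\alpha\sum_{C\in\mathcal C}d_{\mathcal R}(P_C,Q_C)\ge mt\tanh(mt/2)\ge\tanh(1/2)\min\{mt,m^2t^2\}.
$$
As $t$ is a constant multiple of $\rho$, this proves part 2. ∎

### A.5 Proof of Theorem 5

**Part 1.** A chordal graph has a junction tree (Lauritzen, 1996). Root the tree, and list the maximal cliques $N_1,\dots,N_m$ so that parents precede children. Put $V_i=N_1\cup\dots\cup N_i$ and $\Pi_i=N_i\cap V_{i-1}$. Then $\Pi_i$ separates $N_i\setminus\Pi_i$ from $V_{i-1}\setminus\Pi_i$ in $G$. The global Markov property gives (5), and the upper bound of Appendix A.1 applies.

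**Part 2.** Let $1,\dots,\ell$, with $\ell\ge4$, be an induced cycle. Make all other variables independent standard Gaussians under both laws. On $\mathbb R^\ell$, consider the quadratic form
$$
\mathcal A(x)=2\cos(\pi/\ell)\sum_{j=1}^\ell x_j^2-2\sum_{j=1}^{\ell-1}x_jx_{j+1}+2x_\ell x_1 .
$$
Singular forms supported on a cycle are classical in the study of positive semidefinite matrices with a given sparsity pattern (Agler et al., 1988).

The vectors $(e^{i(2r+1)\pi j/\ell})_j$, for $0\le r<\ell$, diagonalize $\mathcal A$, with eigenvalues $2\cos(\pi/\ell)-2\cos((2r+1)\pi/\ell)$. So $\mathcal A$ is positive semidefinite. Its kernel $W$ is spanned by $(\cos(\pi j/\ell))_j$ and $(\sin(\pi j/\ell))_j$. Since $\sin(\pi(j-j')/\ell)\ne0$ for distinct $j,j'\in\{1,\dots,\ell\}$, any two coordinates of a vector in $W$ can be prescribed freely.

For $\beta\in(0,1]$ and $v\in W^\perp$, set
$$
p(x)\propto\exp\big(-\mathcal A(x)-\beta\|x\|_1\big),\qquad q(x)=p(x-v).
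$$
Both are positive densities that factorize over $G$.

*The joint laws are far apart.* Let $Z$ be the orthogonal projection of $X$ onto $W^\perp$. Under $P$, its density is proportional to $e^{-\mathcal A(z)}r_\beta(z)$, where
$$
r_\beta(z)=\int_We^{-\beta\|w+z\|_1}dw,\qquad e^{-\|z\|_1}\le r_\beta(z)/r_\beta(0)\le e^{\|z\|_1}.
$$
This density is therefore at most $Ce^{-\mathcal A(z)+\|z\|_1}$, with $C$ independent of $\beta$. Since $\mathcal A$ is positive definite on $W^\perp\neq\{0\}$, there is an $R$ such that $P(\|Z\|_2>R)\le\delta/2$ for all $\beta\in(0,1]$.

Fix $v$ with $\|v\|_2>2R$. The event $\{\|Z\|_2\le R\}$ has probability at least $1-\delta/2$ under $P$ and at most $\delta/2$ under $Q$. Hence $\mathrm{TV}(P,Q)\ge1-\delta$.

*The clique marginals are close.* Each clique $C$ meets the induced cycle in at most two nodes. Choose $w_C\in W$ that agrees with $v$ on those nodes. Then $Q_C$ is also the $C$-marginal of $p(\cdot-w_C)$. Since $\mathcal A(x-w_C)=\mathcal A(x)$,
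$$
e^{-\beta\|w_C\|_1}\le p(x-w_C)/p(x)\le e^{\beta\|w_C\|_1}.
$$
These bounds pass to the marginals. Choosing $\beta$ so small that $\beta\max_C\|w_C\|_1\le\delta$ gives the required pair.

Finally, let $\delta\to0$. Then $\sum_CD_f(P_C,Q_C)\to0$, because $\varphi_f$ is continuous and vanishes at $0$. Data processing through the event $\{\|Z\|_2\le R\}$ gives
$$\liminf_{\delta\to0} D_g(P,Q)\ge g(0+)+\lim_{t\to\infty}\frac{g(t)}t=\sup D_g.$$
So (1) forces $\epsilon\ge\sup D_g$. ∎
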